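# What Kind of Diversity Can Be Streamed? A Zero-One Law for Spectral Selection Objectives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many measures of the diversity of a set $S$ have the form $\operatorname{Tr}\phi(L_S)$, where $L$ is a positive semi-definite kernel, $\phi\ge0$ and $\phi(0)=0$. Examples are the regularized log-determinant and the Maximum Induced Cardinality (MIC) objective of a determinantal point process. We determine for which $\phi$ one can select $k$ items within a constant factor of optimal in one pass over $n$ items, using memory polynomial in $k$, $\log n$ and $\log\kappa$. Here $\kappa$ is the ratio of known upper and lower bounds on the nonzero eigenvalues of feasible sets.

For every concave $\phi$, the best worst-case ratio is within absolute constant factors of $1/(1+\rho(\phi))$, where

$$\rho(\phi)=\sup_{0<a\le b\le c}\ \min\left\{\frac{\phi(b)}{\phi(a)},\ \frac{a\,\phi(b)}{b\,\phi(c)}\ln\frac cb\right\}.$$

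A deterministic algorithm attains this ratio, even on sliding windows, while storing $O(k\log^3(2k\kappa))$ items. Improving on it by more than a constant factor takes $\Omega(n/\log^2 n)$ bits. A general $\phi$ admits a constant ratio exactly when it is within a constant factor of a concave function and $\rho(\phi)$ is finite. In particular, rank is the only bounded spectral objective with a constant ratio, up to constant factors.

**Keywords:** determinantal point process, spectral objective, streaming, sliding window, zero-one law

## 1 INTRODUCTION

A system that recommends $k$ items wants them to be relevant and unlike one another. A kernel matrix $L$ records both properties, with relevance on its diagonal and similarity off it. The designer must then turn the submatrix $L_S$ into a score. When candidates arrive in a stream, this choice decides whether a good set can be found at all.

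*Spectral objectives.* We study the problem

$$\max_{|S|\le k}\ f(S),\qquad f(S)=\operatorname{Tr}\phi(L_S)=\sum_i\phi(\lambda_i(L_S)).$$

The choice $\phi(x)=\ln(1+x)$ gives MAP inference for the determinantal point process (DPP) with kernel $I+L$. Powers $x^p$ give classical criteria of experimental design [21]. The choice $x/(1+x)$ gives the MIC objective of Gillenwater et al. [16]. Liu, Soni, Kang, Wang and Parsana [19] gave the first streaming algorithms for MIC. They also observed that MAP and MIC belong to a whole family of objectives built from eigenvalues. We ask which members of that family can be streamed, and how well.

*Selecting from a stream.* Mixtures of the functions $x$ and $\ln(1+x/t)$ give submodular objectives [15]. For these, one pass achieves $1/2-\varepsilon$ [1], which is optimal for general submodular functions [14], and sliding-window algorithms are available [13].

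Outside this class, guarantees have depended on the spectrum. This is so for greedy selection [5] and for online fractional allocation [12]. The MIC guarantee of [19] can be as small as order $\Lambda^{-2}$ when eigenvalues reach $\Lambda$, and its sliding-window memory grows with the square root of the window length.

Zero-one laws are known for *estimating* sums $\sum_i\phi(x_i)$ of frequencies [7, 9], and there are strong lower bounds for estimating sums over singular values [18]. We know of no such law for selection.

*Our contributions.* For an interval $I\subseteq(0,\infty)$, define

$$\rho_I(\phi)=\sup_{\substack{a\le b\le c\\ a,b,c\in I}}\ \min\left\{\frac{\phi(b)}{\phi(a)},\ \frac{a\,\phi(b)}{b\,\phi(c)}\ln\frac cb\right\},\qquad \rho(\phi)=\rho_{(0,\infty)}(\phi).\tag{1}$$

Assume that the nonzero eigenvalues of feasible sets lie in a known interval $[\lambda,\Lambda]$, and put $\kappa=\Lambda/\lambda$.

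- **An algorithm for every concave objective.** We obtain ratio $\Omega(1/(1+\rho_{[\lambda,\Lambda]}(\phi)))$ deterministically. The algorithm stores $O(k\log^2(2k\kappa))$ items on insertion-only streams and $O(k\log^3(2k\kappa))$ on sliding windows of any length (Theorems 4.1 and 4.3).
- **A matching lower bound.** For concave $\phi$ and any $r<\rho(\phi)$, a ratio above $244/r$ requires $\Omega(n/\log^2n)$ bits. This holds for randomized algorithms, on streams with $k$ and $\log\kappa$ polylogarithmic in $n$ (Theorem 5.1).
- **A zero-one law.** We classify all nonnegative $\phi$ with $\phi(0)=0$, assuming neither monotonicity nor continuity (Theorem 6.1).
- **The single pass is the obstacle.** Offline, every concave objective has a polynomial-time $1/32$-approximation (Theorem 3.1).

| $\phi(x)$ | Best worst-case ratio in small memory |
|---|---|
| $\ln(1+x)$; rank; $x^p$ with $0<p\le1$ | $\Theta(1)$ |
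| $\min(x,x^p)$ with $0<p\le1$ | $\Theta(\sqrt p)$ |
| $x/(1+x)$; $1-e^{-x}$; $\ln^s(1+x)$ with $0<s<1$ | no constant |
| $x^2$; $x/(1+x)^2$ | no constant |

**Table 1: Instances of the classification (see Section 6).**

Our algorithm is a threshold rule, like those of [1, 19], applied to a surrogate objective. Using a surrogate whose gradient reverses the matrix order is an idea of Eghbali, Saunderson and Fazel [12], who search for one by convex programming. We construct one from (1) and prove that no small-memory algorithm beats it by more than a constant factor. The determinant argument that bounds the memory follows [10, 22].

The lower bound hides useful directions among nearly orthogonal decoys, as the core-set lower bound of [17] does. The new ingredient is a subspace that tilts slightly after each round, so that earlier items become valuable only once they have passed.

## 2 BACKGROUND

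*Spectral objectives.* Let $N$ be the set of items and $n=|N|$. Write $L_{ij}=\langle v_i,v_j\rangle$, and identify items with their vectors. Put $A_S=\sum_{i\in S}v_iv_i^T$, and $A_w=\sum_iw_iv_iv_i^T$ for weights $w$. Throughout, $\phi:[0,\infty)\to[0,\infty)$ has $\phi(0)=0$ and is not identically zero. Since $L_S$ and $A_S$ have the same nonzero eigenvalues, $f(S)=\operatorname{Tr}\phi(A_S)$.

*Concave functions.* A concave $\phi$ is nondecreasing, and $\phi(x)/x$ is nonincreasing. It is positive and continuous on $(0,\infty)$. For positive semi-definite $A$ and $B$, Rotfel'd's inequality [4, Section IV.2] and monotonicity of eigenvalues give

$$\operatorname{Tr}\phi(A)\le\operatorname{Tr}\phi(A+B)\le\operatorname{Tr}\phi(A)+\operatorname{Tr}\phi(B).$$

So $f$ is monotone and subadditive. We also use the standard fact that the trace of a continuous concave (or convex) function is concave (or convex) on symmetric matrices.

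For $a>0$, the truncation $\phi_a(x)=\min\{\phi(x),x\phi(a)/a\}$ is concave, is linear on $[0,a]$, and equals $\phi$ beyond $a$. It satisfies

$$\phi(x)-\phi(a)\le\phi_a(x)\le\phi(x),\qquad \phi_a(x)\ge\phi(a)\min(1,x/a).\tag{2}$$

Two standard devices from interpolation theory will be useful (see [3, Chapter 5]). Call $\chi\geq0$ *quasi-concave with constant $C$* if

$$\chi(b)\le C\max(1,b/a)\,\chi(a)\qquad\text{for all }a,b>0.\tag{3}$$

Then $\bar\chi(x)=\inf_{s>0}(1+x/s)\chi(s)$, with $\bar\chi(0)=0$, is concave and satisfies $\chi/C\le\bar\chi\le2\chi$. Thus quasi-concavity means being within a constant factor of a concave function.

Next, let $\chi\ge0$ be concave, with $\chi(0)=0$, and linear on $[0,a]$. Then $\chi(x)=\beta x+\int\min(x,t)\,d\mu(t)$, where $\beta=\chi'(\infty)$ and $\mu=-\chi''$ is a finite measure on $[a,\infty)$. Define

$$\chi^\sharp(x)=\beta x+\int\frac{xt}{x+t}\,d\mu(t),\qquad\text{so that}\qquad \chi/2\le\chi^\sharp\le\chi.\tag{4}$$

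*Notation.* OPT is the largest value of a set of at most $k$ items. An algorithm has ratio $\alpha$ if its expected value is at least $\alpha\,\mathrm{OPT}$ on every input. We write $\mathcal P=\{w\in[0,1]^N:\sum_iw_i\le k\}$ and $\ell=\log(2k\kappa)$.

*Memory model.* Algorithms are given $k$ and numbers $0<\lambda\le\Lambda$ such that every nonzero eigenvalue of every $L_S$ with $|S|\le k$ lies in $[\lambda,\Lambda]$. The vertices of $\mathcal P$ are indicators of such sets, so $\|A_w\|\le\Lambda$ on $\mathcal P$.

This assumption is mild. Suppose that $L$ has integer entries and these submatrices have trace at most $\tau$. The product of the nonzero eigenvalues of $L_S$ is then a positive integer, so we may take $\kappa=\tau^k$.

As in [19], our algorithms store items and obtain kernel entries between stored items from an oracle. They keep $O(\log n)$ further bits per stored item. Running times count real arithmetic, eigendecompositions, and evaluations of scalar functions determined by $\phi,k,\lambda,\Lambda$.

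Our lower bounds count bits. They let the algorithm see each arriving vector, compute without limit, and report only the positions of its chosen items. Each item of a hard instance has a description of $O(\log n)$ bits, so these bounds apply to stored items too, at the cost of a logarithmic factor. *Small memory* means memory polynomial in $k$, $\log n$ and $\log\kappa$.

## 3 AN OFFLINE ALGORITHM FOR CONCAVE OBJECTIVES

We begin with an algorithm that sees all of its input. The streaming algorithms will run it on the items they keep.

**Algorithm 1** OFFLINE($N$)

1. For $a=\lambda,2\lambda,4\lambda,\dots$, up to the first value that is at least $\Lambda$:
   - maximize the concave function $\operatorname{Tr}\phi_a(A_w)$ over $\mathcal P$ to within a factor 2;
   - round $w$ using Lemma 3.2.
2. Return the best set found.

**Theorem 3.1.** *For every concave $\phi$, Algorithm 1 has ratio $1/32$ and runs in time polynomial in $n$ and $\log\kappa$.*

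We need the following lemma, which is proved in the appendix.

**Lemma 3.2.** *Let $\phi$ be concave, $a>0$, $w\in\mathcal P$ and $F=\operatorname{Tr}\phi_a(A_w)$. In deterministic polynomial time one can find a set $S$ of at most $k$ items in the support of $w$ with $f(S)\ge\frac18\min\{F,k\phi(a)\}$.*

*Proof of Theorem 3.1.* Let $O$ be optimal, and take the first $a$ with $k\phi(a)\ge\mathrm{OPT}/4$. If $a=\lambda$, then $\operatorname{Tr}\phi_a(A_O)=\mathrm{OPT}$. Otherwise $k\phi(a)\le2k\phi(a/2)<\mathrm{OPT}/2$, and (2) gives $\operatorname{Tr}\phi_a(A_O)\ge\mathrm{OPT}/2$. In both cases the computed weights have $F\ge\mathrm{OPT}/4$, and Lemma 3.2 applies. The concave programs can be solved by the ellipsoid method. ∎

## 4 STREAMING ALGORITHMS FOR CONCAVE OBJECTIVES

In this section $\phi$ is concave and $r=2+\rho_{[\lambda,\Lambda]}(\phi)$.

### 4.1 Insertion-Only Streams

**Theorem 4.1.** *There is a deterministic one-pass algorithm with ratio $\Omega(1/r)$ that stores $O(k\ell^2)$ items. The hidden constants are absolute. Updates and queries take time polynomial in $k$ and $\ell$.*

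The marginal gain of an item under $f$ can increase as other items are added, so it is not a safe reason to discard the item. We use instead the derivative $h$ of a mixture of log-determinants. The next lemma is where (1) enters.

**Lemma 4.2.** *For each $a\in[\lambda,\Lambda]$ there is a function*

$$h(x)=\beta+\int_{[a,\infty)}\frac{t}{x+t}\,d\mu(t),\qquad \beta\ge0,\quad\mu\ge0,$$

*such that, with $H(x)=\int_0^xh$, all $x,y\in[0,\Lambda]$ satisfy*

$$\phi(y)\le y\,h(x)+r\phi_a(x)+r\phi(a),\tag{5}$$

$$H(x)\le20r\,\phi_a(x).\tag{6}$$

*Proof.* For $s\ge a$, define

$$g(s)=\sup\{\phi(b)/b:\ 0<b\le\Lambda,\ \phi(b)>r\phi(s)\},$$

with $g(s)=0$ if the set is empty. The function $g$ is nonincreasing. Every $b$ in the set exceeds $s$, so $g(s)\le\phi(s)/s$. By definition,

$$\phi(y)\le r\phi(s)+y\,g(s)\qquad(0\le y\le\Lambda).\tag{7}$$

We claim that

$$s\,g(s)\ln(c/s)\le(r+1)\phi(c)\qquad(a\le s\le c\le\Lambda).\tag{8}$$

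Take any $b$ in the set defining $g(s)$. If $c\le b$, then
$$\frac{\phi(b)}b\,s\ln\frac cs\le\frac{\phi(b)}b\,c\le\phi(c).$$
If $c>b$, split $\ln(c/s)$ into $\ln(b/s)+\ln(c/b)$. The first part contributes at most $\phi(b)\le\phi(c)$. For the triple $(s,b,c)$, the first entry of the minimum in (1) exceeds $r$, so the second entry is at most $r$. Hence the second part contributes at most $r\phi(c)$. This proves (8).

Now put
$$m(x)=\sup_{s\ge a}g(s)\min(x,s).$$
Then $m(x)=xg(a)$ for $x\le a$, and $m(x)=\sup_{a\le s\le x}s\,g(s)$ for $x\ge a$. The function $m$ is quasi-concave with constant 1, so $m\le\bar m\le2m$. Letting $s\to0$ in the definition of $\bar m$ shows that $\bar m(x)=xg(a)$ on $[0,a]$.

We may therefore apply (4) and set $h(x)=2\bar m^\sharp(x)/x$. This function has the required form, and
$$m(x)\le x\,h(x)\le4m(x).$$
In particular $h(x)\ge g(\max(x,a))$. Taking $s=\max(x,a)$ in (7) gives (5).

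For (6), it suffices to prove $\int_0^cm(x)\,dx/x\le5r\phi_a(c)$ for $c\le\Lambda$. If $c\le a$, the integral is $cg(a)\le\phi_a(c)$.

If $c>a$, let $c'$ be the least point of $[a,c]$ with $\phi(c')\ge\phi(c)/r$. Every $b$ in the set defining $g(c')$ exceeds $c$, so $g(c')\le\phi(c)/c$. On $[c',c]$ we have $m(x)\le m(c')+xg(c')$. By (8),

$$\int_{c'}^c\frac{m(x)}x\,dx\le m(c')\ln\frac c{c'}+\phi(c)\le(r+2)\phi(c).$$

Either $c'=a$ or $\phi(c')=\phi(c)/r$. Repeating the argument from $c'$, we reach $a$ after finitely many steps. The whole integral is at most
$$(r+2)\phi(c)\sum_{i\ge0}r^{-i}+\phi(a)\le(2r+5)\phi(c)\le5r\phi(c).\qquad∎$$

Set $M=k\lceil\ln(e+\kappa)\rceil$ and $\delta=k/M$. The following filter keeps up to $M$ items and treats each as having weight $\delta$.

**Algorithm 2** FILTER($\gamma$)

1. Let $a$ be the least point of $[\lambda,\Lambda]$ with $\phi(a)\ge\gamma/r$, and take $h$ from Lemma 4.2.
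2. Set $C_\gamma\leftarrow\emptyset$.
3. When $v$ arrives, add it to $C_\gamma$ if $|C_\gamma|<M$ and $v^Th(\delta A_{C_\gamma})v>\gamma$.

The test in line 3 depends only on the kernel entries of $C_\gamma\cup\{v\}$.

**Algorithm 3** SELECT

1. Run FILTER($\gamma$) in parallel for all powers of two $\gamma\in[\phi(\lambda)/(16k),\phi(\Lambda)]$.
2. Maintain a set $B$, initially empty. Add $v$ to it if $|B|<k$ and $v\notin\operatorname{span}B$.
3. On a query, run OFFLINE on $B\cup\bigcup_\gamma C_\gamma$.

*Proof of Theorem 4.1.* Since $\phi(\Lambda)\le\kappa\phi(\lambda)$, there are $O(\ell)$ filters. This gives the memory and time bounds.

Let $V$ be the best value of a set of at most $k$ stored items. By Theorem 3.1 it suffices to prove $V=\Omega(\mathrm{OPT}/r)$. We may assume $\mathrm{OPT}>0$, in which case $\phi(\lambda)\le\mathrm{OPT}\le k\phi(\Lambda)$. Fix the filter with
$$\mathrm{OPT}/16<k\gamma\le\mathrm{OPT}/8.$$
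Let $A=\delta A_{C_\gamma}$ be its final matrix, and let $F=\operatorname{Tr}\phi_a(A)$. Its weights lie in $\mathcal P$, so $\|A\|\le\Lambda$.

If $F\ge k\gamma/(160r)$, Lemma 3.2 gives $V\ge k\gamma/(1280r)$, and we are done. Assume from now on that

$$F<\frac{k\gamma}{160r}\le\frac{k\phi(a)}{160}.\tag{9}$$

*The filter does not fill up.* Consider an acceptance that changes the current matrix from $X$ to $X'=X+\delta vv^T$. Put $\sigma=\delta v^T(aI+X)^{-1}v$.

If $\sigma>1$, then $\det(I+X/a)$ is multiplied by $1+\sigma>2$. By (2) and (9),
$$\ln\det(I+A/a)\le\ln(e+\kappa)\,\frac F{\phi(a)}<\frac M{160}.$$
So there are fewer than $M/2$ acceptances of this kind.

If $\sigma\le1$, then $\delta vv^T\preceq aI+X$. Hence $tI+X'\preceq2(tI+X)$ for every $t\ge a$, and so $h(X')\succeq h(X)/2$. Concavity of $H$ gives
$$\operatorname{Tr}H(X')-\operatorname{Tr}H(X)\ge\delta\,v^Th(X')v>\delta\gamma/2.$$
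No acceptance decreases $\operatorname{Tr}H$, and $\operatorname{Tr}H(A)<k\gamma/8$ by (6) and (9). So there are fewer than $M/4$ acceptances of this kind.

*Rejected items have little value.* Every rejected $v$ therefore failed the threshold test. The form of $h$ shows that $X\preceq A$ implies $h(A)\preceq h(X)$, so $v^Th(A)v\le\gamma$.

Let $O$ be optimal and $O'=O\setminus C_\gamma$. Let $y_i$ be the nonzero eigenvalues of $A_{O'}$, with orthonormal eigenvectors $z_i$. By (5),
$$\phi(y_i)I\preceq y_ih(A)+r\phi_a(A)+r\phi(a)I.$$
Evaluate this at $z_i$ and sum over $i$. Since $\operatorname{Tr}(A_{O'}h(A))\le k\gamma$, we get

$$f(O')\le k\gamma+rF+r\phi(a)\operatorname{rank}(A_{O'}).$$

If $a>\lambda$, then $r\phi(a)=\gamma$, and the last term is at most $k\gamma$. If $a=\lambda$, it is at most $r\phi(\lambda)|B|\le rf(B)\le rV$. Subadditivity and (9) now give
$$\mathrm{OPT}\le V+f(O')\le(r+1)V+3k\gamma.$$
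As $k\gamma\le\mathrm{OPT}/8$, we conclude that $V\ge\frac58\mathrm{OPT}/(r+1)$. ∎

### 4.2 Sliding Window Streams

A query now names a suffix of the stream and asks for a good set within it.

**Theorem 4.3.** *There is a deterministic algorithm that stores $O(k\ell^3)$ items and answers every suffix query with ratio $\Omega(1/r)$. Updates and queries take time polynomial in $k$ and $\ell$.*

The algorithm runs copies of SELECT from $O(\ell)$ starting points. This is the smooth histogram method of Braverman and Ostrovsky [8], which was applied to subadditive objectives in [6]. The proof is in the appendix.

## 5 LOWER BOUNDS

### 5.1 Concave Objectives

**Theorem 5.1.** *Let $\phi$ be concave and $0<r<\rho(\phi)$. For infinitely many $n$, there are parameters with $k=\Theta(\log n)$ and $\log\kappa=O(k\log k)$ for which every randomized one-pass algorithm with ratio above $244/r$ uses $\Omega(n/\log^2n)$ bits. The hidden constants depend on $\phi$ and $r$.*

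The three points of (1) are three scales of eigenvalues. All items lie near one subspace, on which they produce eigenvalues of average size $O(c)$. Off that subspace, the optimum obtains eigenvalues of order $b$, while the algorithm obtains only order $a$. The quantity $\ln(c/b)$ limits the number of rounds.

*Parameters.* We may assume $r>244$. Choose $a\le b\le c$ for which both entries of the minimum in (1) exceed $r$. Concavity gives $b/a>r$, and hence $\ln(c/b)>r^2$. Put
$$q=\lceil b/a\rceil,\qquad R=\lfloor\tfrac14\ln(c/b)\rfloor.$$
Then $q\le2b/a$, $R\ge\frac18\ln(c/b)$ and $R\,16^Rb\le c$. The second entry of (1) gives
$$\frac Rq\ge\frac{r\phi(c)}{16\phi(b)}\ge2.$$
Let $d$ be a large power of two, and set $t=qd$ and $k=Rd$. Thus

$$t\le k/2,\qquad t\phi(c)\le16k\phi(b)/r,\qquad\phi(a)\le\phi(b)/r.\tag{10}$$

*Frames.* Let $K=\lfloor e^{d/(6q)}\rfloor$. There are $t\times d$ matrices $U_1,\dots,U_K$, with orthonormal columns and entries $\pm t^{-1/2}$, such that

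$$\|U_i^Tu\|^2\le2/q\quad\text{whenever }u\text{ is a column of }U_j\text{ and }j\ne i.\tag{11}$$

To see this, draw independent uniform vectors $\xi_{i,1},\dots,\xi_{i,d}\in\{\pm q^{-1/2}\}^q$ for each $i$. Let $D_i$ be the block diagonal matrix with these vectors as its blocks. Put $U_i=D_iQ$, where $Q$ is an orthogonal Hadamard matrix of order $d$. For every column $u$ of $U_j$,
$$\|U_i^Tu\|^2=\frac1d\sum_{p=1}^d\langle\xi_{i,p},\xi_{j,p}\rangle^2.$$
The summands are independent, lie in $[0,1]$ and have mean $1/q$. By the Chernoff bound, a pair $\{i,j\}$ violates (11) with probability at most $e^{-d/(3q)}$. A union bound over the $\binom K2$ pairs shows that suitable matrices exist.

*The stream.* Draw $J_1,\dots,J_R$ independently and uniformly from $[K]$. For $1\le s\le R+1$, define a linear map $\Phi_s:\mathbb R^t\to\mathbb R^t\oplus(\mathbb R^d)^R$ by
$$\Phi_s(u)=\bigl(u,\ 4^{-1}U_{J_1}^Tu,\ \dots,\ 4^{-(s-1)}U_{J_{s-1}}^Tu,\ 0,\dots,0\bigr).$$
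The stream has $R$ rounds. In round $s$, *group* $j\in[K]$ consists of the $d$ vectors $\sqrt b\,4^s\Phi_s(u)$, where $u$ ranges over the columns of $U_j$. Round $s$ does not depend on $J_s,\dots,J_R$.

To stop the algorithm from simply naming positions, we reserve $Y=k\,2^{\lceil2rR^2\rceil}$ slots of $d$ positions for each group of each round. The group occupies an independent uniformly random slot, and the other slots hold zero vectors. The stream has length $n=kKY=\Theta(k^2K)$, so $k=\Theta(\log n)$.

The matrix $t^2L/b$ has integer entries, and its diagonal entries are $O(t^2)$. By the remark in Section 2, we may take $\log\kappa=O(k\log k)$.

Call an item of round $s$ *special* if its group belongs to $\{J_s,\dots,J_R\}$. The next lemma is proved in the appendix.

**Lemma 5.2.** *An algorithm with $K$ bits of memory outputs a special item with probability at most $1/r$.*

*Proof of Theorem 5.1.* Write the item $v=\sqrt b\,4^s\Phi_s(u)$ as $\pi_v-e_v$, where $\pi_v=\sqrt b\,4^s\Phi_{R+1}(u)$. All the vectors $\pi_v$ lie in one $t$-dimensional subspace, and $\|\pi_v\|^2\le\frac{16}{15}16^Rb$. The nonzero blocks of $e_v$ are
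$$\sqrt b\,4^{s-s'}U_{J_{s'}}^Tu\qquad(s\le s'\le R).$$

*The optimum is large.* Let $O$ consist of group $J_s$ from each round $s$, so that $|O|=k$. Its matrix of column vectors is $\Pi-E$, where $\operatorname{rank}\Pi\le t$.

After deleting its first $t$ rows, which are zero, $E/\sqrt b$ is a $k\times k$ block lower triangular matrix. Its diagonal blocks are identities, and its $j$-th block subdiagonal has norm at most $4^{-j}$. Its least singular value is therefore at least $2/3$.

Restricting to $\ker\Pi$ shows that $L_O$ has at least $k-t\ge k/2$ eigenvalues of size at least $4b/9$. Hence
$$\mathrm{OPT}\ge\tfrac29\,k\phi(b).$$

*Sets without special items are poor.* Let $S$ be such a set, with $|S|\le k$. Zero vectors may be ignored. By (11), every $v\in S$ has $\|e_v\|^2\le\frac{16}{15}\cdot\frac{2b}q\le3a$. Also
$$A_S\preceq2\sum_{v\in S}\pi_v\pi_v^T+2\sum_{v\in S}e_ve_v^T.$$
The first term has rank at most $t$, and trace at most $\frac{32}{15}k\,16^Rb\le3tc$. Rotfel'd's inequality, Jensen's inequality and (10) give
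$$f(S)\le t\phi(3c)+k\phi(6a)\le3t\phi(c)+6k\phi(a)\le\frac{54k\phi(b)}r\le\frac{243}r\,\mathrm{OPT}.$$

By Lemma 5.2, an algorithm with $K=\Theta(n/\log^2n)$ bits has $\mathbb E[f(S)/\mathrm{OPT}]\le244/r$ on the random stream. The same bound then holds on some fixed stream. ∎

### 5.2 Objectives That Are Far from Concave

**Theorem 5.3.** *Suppose that $\phi$ is not quasi-concave. For every $\alpha>0$, there are fixed $k,\lambda,\Lambda$ for which every randomized one-pass algorithm with ratio $\alpha$ uses $\Omega(n)$ bits.*

*Proof.* Choose $a,b>0$ with $\phi(b)>(4/\alpha)\max(1,b/a)\phi(a)$, and put $k=\max(2,\lceil b/a\rceil)$. Then $k\phi(a)\le\alpha\phi(b)/2$.

Let $G$ be the $k\times k$ matrix with diagonal entries $a$ and off-diagonal entries $|b-a|/(k-1)$. It is positive semi-definite and has $b$ as an eigenvalue. Write it as the Gram matrix of vectors $g_1,\dots,g_k$.

In promise set disjointness, $k$ players hold subsets of $[u]$. Either the sets are pairwise disjoint, or one element is common to all of them and they are otherwise disjoint. Deciding which case holds, with error at most $1/10$, takes $\Omega(u/k^2)$ bits of blackboard communication [2].

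For each $i\in[u]$, player $p$ streams $e_i\otimes g_p$ if she holds $i$, and the zero vector otherwise. Here $e_i$ is a standard basis vector. The stream has length $n=ku$, and its nonzero eigenvalues on feasible sets are eigenvalues of principal submatrices of $G$.

If there is a common element, then $\mathrm{OPT}\ge\phi(b)$. A feasible set with no two nonzero items of the same index has value at most $k\phi(a)$. So the algorithm must output two such items with probability at least $\alpha/2$. The players can check this event with $O(k\log n)$ further bits, and it never occurs for disjoint sets. Running the algorithm $O(1/\alpha)$ times therefore decides disjointness, and the memory bound follows. ∎

## 6 THE ZERO-ONE LAW

Call $\phi$ *streamable* if some one-pass small-memory algorithm has a positive ratio that depends only on $\phi$.

**Theorem 6.1.** *Let $\phi:[0,\infty)\to[0,\infty)$ be nonzero, with $\phi(0)=0$. Then $\phi$ is streamable if and only if it is quasi-concave and $\rho(\phi)<\infty$.*

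1. *If both conditions hold, a deterministic algorithm achieves a constant ratio on sliding windows while storing $O(k\ell^3)$ items.*
2. *Otherwise, every constant ratio requires $\Omega(n/\log^2n)$ bits for infinitely many $n$, on streams with $k$ and $\log\kappa$ polylogarithmic in $n$.*

*If $\phi$ is concave, the supremum of the ratios achievable in small memory is $\Theta(1/(1+\rho(\phi)))$, with absolute constants.*

*Proof.* For concave $\phi$, combine Theorems 4.3 and 5.1, using $\rho_{[\lambda,\Lambda]}\le\rho$.

If $\phi$ is quasi-concave, replace it by $\bar\phi$. This changes every objective value, and both entries of (1), by bounded factors. If $\phi$ is not quasi-concave, apply Theorem 5.3. ∎

We now work out what the law says about familiar objectives.

*Which growth rates are possible?*

**Corollary 6.2.** *A streamable $\phi$ is either bounded above and below by positive constants on $(0,\infty)$, or satisfies $\liminf_{x\to\infty}\phi(x)/\ln x>0$.*

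*Proof.* Let $C$ be the constant in (3), and take $r>\max(C,\rho(\phi))$. If the first alternative fails, there are $a,b$ with $\phi(b)>r\phi(a)$. Condition (3) forces $a<b$. By (1), $\phi(c)\ge\frac{a\phi(b)}{rb}\ln(c/b)$ for all $c\ge b$. ∎

In the first alternative, $f$ is within a constant factor of the rank. Every other bounded objective, including MIC, fails to be streamable. This gives the third row of Table 1. The functions in the fourth row violate (3).

*Is submodularity necessary?* Suppose that $\phi$ is convex as a function of $\ln x$. Then for $a<b\le c$,
$$\phi(c)\ge(\phi(b)-\phi(a))\frac{\ln(c/b)}{\ln(b/a)}.$$
If $\phi(b)\ge2\phi(a)$, the second entry of (1) is at most $2\frac ab\ln\frac ba<1$. Hence $\rho(\phi)\le2$. This covers the first row of Table 1 and all the submodular mixtures mentioned in Section 1.

The streamable class is strictly larger, even up to constant factors. Put $\phi(x)=x$ for $x\le1$, and $\phi(e^u)=e^{\omega(u)}$ for $u\ge0$. Here $\omega$ starts at 0 and proceeds in stages $j=1,2,\dots$. In stage $j$ it rises with slope $1/j$ for length $j^2$, and then stays constant for length $j^3$. This $\phi$ satisfies (3) with $C=1$.

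Suppose that $\ln b$ lies in stage $j$, taking $j=1$ if $b\le1$. Each complete stage multiplies $\phi$ by at least $e$, so $\frac{\phi(b)}{\phi(c)}\ln\frac cb=O(j^3)$ for all $c\ge b$. If also $\phi(b)\ge e\phi(a)$, the bound on the slope gives $\ln(b/a)\ge j-1$. The second entry of (1) is then $O(j^3e^{-j})$. So $\phi$ is streamable.

Now let $a,b,c$ correspond to the start of stage $j$, the end of its rise, and its end. Any nonnegative $\psi$ that is convex in $\ln x$ has $\psi(b)\le\psi(a)+\psi(c)/(j+1)$. But $\phi(a)=e^{-j}\phi(b)$ and $\phi(c)=\phi(b)$. So no such $\psi$ is within a constant factor of $\phi$.

*How large can the loss be?* For concave $\phi$, bounding the minimum in (1) by the geometric mean of its entries gives

$$\rho_I(\phi)^2\le\sup_{\substack{b\le c\\ b,c\in I}}\frac{\phi(b)}{\phi(c)}\ln\frac cb.\tag{12}$$

Thus every concave objective has ratio $\Omega(1/\sqrt{\ln(e\kappa)})$, also on sliding windows.

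For $\phi(x)=\min(x,x^p)$ we have $\phi(b)/\phi(c)\le(b/c)^p$, so (12) gives $\rho\le p^{-1/2}$. The triple $(\sqrt p,1,e^{1/p})$ gives $\rho\ge p^{-1/2}/e$. This is the second row of Table 1.

For MIC on $[\lambda,\Lambda]$, the right side of (12) is $O(\ln(e+\Lambda))$. Theorem 4.3 then gives ratio $\Omega(1/\sqrt{\ln(e+\Lambda)})$, with a number of stored items that does not depend on the window length. By Corollary 6.2, a ratio independent of all the input parameters is impossible in small memory.

## 7 CONCLUSION

Whether a spectral diversity objective can be maximized in one pass is decided by inequalities among three values of its defining function. For concave objectives, the same three values determine the optimal ratio up to an absolute constant. Apart from objectives equivalent to rank, a streamable objective must keep rewarding large eigenvalues at least logarithmically.

Our results are theoretical. We have not optimized the constants, and our algorithms have larger update times than those of [19] and need the bounds $\lambda,\Lambda$ in advance. It remains open to classify symmetric functions of the spectrum that are not sums over eigenvalues.

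## A APPENDIX

*Proof of Lemma 3.2.* The argument is a deterministic, coordinate-by-coordinate form of regularized proportional volume sampling [11, 20]. Assume $F>0$. Define
$$Z(w)=(aI+A_w)^{-1},\qquad p_i(w)=w_i+w_i(1-w_i)\,v_i^TZ(w)v_i,\qquad P(w)=\sum_ip_i(w).$$

Fix $i$, and let $w^0,w^1$ be $w$ with its $i$-th coordinate replaced by 0 and 1. Put $\sigma=v_i^TZ(w^0)v_i$. The Sherman–Morrison formula gives
$$p_i(w)=\frac{w_i(1+\sigma)}{1+w_i\sigma}\in[0,1],\qquad Z(w)=(1-p_i(w))Z(w^0)+p_i(w)Z(w^1).$$
The same convex combination holds for $P$. Indeed, each $p_j$ with $j\ne i$ is affine in $Z$, while $p_i(w^0)=0$ and $p_i(w^1)=1$.

In terms of $z=1/(a+x)$, we have
$$x=\frac1z-a,\qquad\frac{xt}{x+t}=t-\frac{t^2z}{1+(t-a)z}.$$
Both are convex in $z$ when $t\ge a$. By (4), $\operatorname{Tr}\phi_a^\sharp(A_w)$ is a convex function of $Z(w)$. So for any $\eta$, one of $w^0,w^1$ has a value of
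$$\operatorname{Tr}\phi_a^\sharp(A_w)-\eta P(w)$$
at least as large as that of $w$. Round the fractional coordinates one at a time in this way, and let $T$ be the final support.

Initially $\operatorname{Tr}\phi_a^\sharp(A_w)\ge F/2$, and by (2),
$$P(w)\le k+\operatorname{Tr}(A_wZ(w))\le D:=k+F/\phi(a).$$
At the end $P=|T|$. Taking $\eta=F/(4D)$, we obtain
$$f(T)\ge\operatorname{Tr}\phi_a^\sharp(A_T)\ge F/4+\eta|T|\ge\eta(k+|T|).$$
Split $T$ into at most $(k+|T|)/k$ sets of size at most $k$. By subadditivity, the best has value at least $\eta k\ge\frac18\min\{F,k\phi(a)\}$. ∎

*Proof of Theorem 4.3.* Let $\alpha=\Omega(1/r)$ be the ratio of SELECT. Start a copy at every nonzero item. After each arrival, query every live copy, and let it retain its best answer so far. Write $\operatorname{val}(s,t)$ for the value retained at time $t$ by the copy started at time $s$.

Whenever three consecutive live copies $s_1<s_2<s_3$ satisfy $\operatorname{val}(s_3,t)\ge\operatorname{val}(s_1,t)/2$, delete the middle one. All values lie in $[\phi(\lambda),k\phi(\Lambda)]$, so $O(\ell)$ copies remain. The oldest and newest copies are never deleted.

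To answer a query for the suffix $[u,T]$, use the first live copy $s\ge u$. If there is none, the suffix contains only zero vectors. If $[u,s)$ contains no nonzero item, the answer has ratio $\alpha$.

Otherwise $s$ has a live predecessor $s'<u$, and these two copies became adjacent through a deletion at some time $t\in[s,T]$. At that time $\operatorname{val}(s',t)\le2\operatorname{val}(s,t)$. Writing $\mathrm{OPT}[\cdot,\cdot]$ for the optimum of an interval, subadditivity gives
$$\mathrm{OPT}[u,T]\le\mathrm{OPT}[s',t]+\mathrm{OPT}[s,T]\le\frac{2\operatorname{val}(s,t)+\operatorname{val}(s,T)}\alpha\le\frac{3\operatorname{val}(s,T)}\alpha.\qquad∎$$

*Proof of Lemma 5.2.* Fix $s\le s'$. Let $\zeta_j$ be the slot occupied by group $j$ in round $s$, and let $\Sigma$ be the memory state after that round. Let $\mathcal G$ consist of all random choices other than $\zeta_1,\dots,\zeta_K$ and $J_{s'}$, including the algorithm's coins.

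The $\zeta_j$ are independent, so $\sum_jI(\zeta_j;\Sigma\mid\mathcal G)\le K$ bits. The index $J_{s'}$ is uniform and independent of $(\zeta_1,\dots,\zeta_K,\Sigma,\mathcal G)$. The conditional entropy of $\zeta_{J_{s'}}$ given $(\Sigma,\mathcal G,J_{s'})$ is therefore at least $\log_2Y-1$.

The output is determined by $(\Sigma,\mathcal G,J_{s'})$, and it meets at most $k$ slots. Let $p$ be the probability that it meets the occupied slot of group $J_{s'}$ in round $s$. Conditioning on whether this happens gives
$$\log_2Y-1\le1+p\log_2k+(1-p)\log_2Y.$$
Hence $p\le2/\log_2(Y/k)\le1/(rR^2)$. A union bound over the pairs $s\le s'$ completes the proof. ∎
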